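# Decision-Centered Rates at Long Horizons via Learned Instruments for Difference-of-Q Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-of-$Q$ function determines which action is better, and it can be much simpler than the $Q$-function. The orthogonal estimator of Cao and Zhou (2024) needs an accurate estimate of the behavior policy, and errors from later stages enter its bound at first order. Removing its dependence on future values by unrolling can inflate the error exponentially in the horizon. We give an estimator that avoids all three costs when a nuisance class contains the regressions of the unrolled pseudo-outcomes. Its error is polynomial in the horizon and the concentrability coefficient, and it uses no model of the behavior policy. Only the current stage's contrast class enters at rate $n^{-1/2}$; the nuisance class and later contrasts enter at rate $n^{-1}$. We also obtain margin-dependent regret bounds and lower bounds with matching rates. For linear contrasts, polynomial horizon dependence holds asymptotically under the original nuisance conditions.

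## 1. Introduction

Logged operational data record more than a decision maker needs. A choice between two actions depends only on the contrast $\tau_t(s)=Q_t(s,1)-Q_t(s,0)$. This function can remain simple when values, dynamics and the logging policy are complicated. Ideally the cost of learning it would reflect its own complexity, even when many decisions follow stage $t$.

Cao and Zhou (2024) pursue this goal with a dynamic R-learner. Suppose that the squared error of the estimated behavior policy, and the product of that error with an outcome-regression error, are $o_p(n^{-1/2})$. Their Theorem 1 gives
$$
\|\hat\tau_t-\tau_t\|_2=O_p\big(r_{t,n}+n^{-1/2}+\|b_t\|_2\big).
$$
Here $r_{t,n}$ is a critical radius for the contrast class, and $b_t$ is a target shift caused by estimating later stages. With one-step pseudo-outcomes, $b_t$ is linear in the error of the future value function. With full unrolling, it is linear in the errors of the future contrasts, and their Corollary 2 gives the rate $\max_{j\ge t}r_{j,n}$ with an unspecified horizon-dependent constant.

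We make three contributions. First, we replace the target shift by a second-order term, drop the behavior-policy estimate, and keep all constants polynomial. Let $\mathcal G_t$ be the target class, $\mathcal G$ a class for the whole contrast sequence, and $\mathcal F$ a class for the pseudo-outcome regressions. When these are well specified, Theorem 2 gives, at fixed confidence,
$$
\|\tilde\tau_t-\tau_t\|_1\le \mathrm{poly}(T,C_\infty)\left\{\sqrt{\frac{\log(2|\mathcal G_t|)}{n}}+\frac{\log(2|\mathcal G||\mathcal F|)}{n}\right\},\tag{1}
$$
where $T$ is the horizon and $C_\infty$ is the concentrability coefficient. Nuisances learnable only at rate $n^{-1/4}$ thus contribute $n^{-1/2}$. The bound transfers to $L_2$ under a norm-equivalence condition, and we show that it cannot hold in $L_2$ in general.

Second, we remove the exponential constant when the nuisances are the black-box estimates used by Cao and Zhou. For linear contrasts this needs no further learnability condition. On a two-state example, the mean squared error of backward unrolling grows exponentially in $T$, while ours stays bounded.

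Third, we extend the analysis to policy optimization. Only the optimal contrast must belong to the contrast class, rather than the contrast of every greedy continuation policy.

Two observations drive the method. If the *entire* residual contrast of a candidate is small at every stage, a performance-difference identity bounds its error with polynomial constants. Backward regression controls only a projection of that residual. The residual is itself a complex function, but the difference between two candidates' pseudo-outcomes contains no rewards. Its noise shrinks with the distance between the candidates, so its regression can be learned to small *relative* error and used as an instrument.

Section 3 gives the identity, Section 4 the estimators and their analysis, Section 5 policy optimization, and Section 6 lower bounds. All proofs are in the supplement.

## 2. Related work

Fully unrolled pseudo-outcomes come from structural nested mean models (Robins 1994, 2004). Lewis and Syrgkanis (2021) and Cao and Zhou (2024) combine them with the R-learner (Nie and Wager 2021). Other orthogonal methods remove first-order errors from later stages through additional weights. Products of inverse propensities (Frauen et al. 2024) can have exponential variance. Marginalized methods (Kallus and Uehara 2020, Shi et al. 2022, Javurek et al. 2025) impose product-rate conditions on estimated density ratios. We need no density-ratio model.

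In one stage, Gu et al. (2026) estimate scalar effects without a propensity model. Their remainder is the outcome class's approximation error plus its squared stochastic error. Gu (2026) and Hu and Simchi-Levi (2026) establish sharp rates when both nuisances are modeled, and Kim (2026) obtains propensity-free rates for heterogeneous effects in kernel models. Our balancing step adapts the criterion of Gu et al., which is related to Hirshberg and Wager (2021). What we add is a way to carry second-order accuracy through many stages at polynomial cost, for a function in an arbitrary class.

Residual minimization with an auxiliary class is standard in offline reinforcement learning (Antos et al. 2008, Chen and Jiang 2019). Those bounds pay for the value class at first order. Tkachuk et al. (2025) obtain polynomial evaluation bounds when every policy's $Q$-function is linear and the behavior policy is known. Their leading term contains the full feature dimension. Jia et al. (2024) show that realizability, concentrability and trajectories alone do not permit polynomial finite-sample evaluation, which motivates our condition on auxiliary regressions. Our pairwise comparisons draw on minimum-distance estimation (Yatracos 1985) and on the tournament of Xie and Jiang (2021).

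## 3. From Residual Contrasts to Estimation Error

### 3.1. Problem setup

Consider a $T$-stage Markov decision process with Euclidean states, actions in $\{0,1\}$ and discount $\gamma\in(0,1]$. Let $H=\sum_{j=0}^{T-1}\gamma^j\le T$. We identify a policy with its probabilities $\pi_t(s)$ of choosing action 1. Unmarked expectations and norms refer to the behavior distribution. For a sequence of functions, $\|e\|=\max_t\|e_t\|_2$. The symbols $c$ and $\lesssim$ involve only absolute constants.

**Assumption 1 (Data).** Trajectories $(S_t,A_t,R_t)_{t\le T}$ are independent draws under a Markov behavior policy $\pi^b$.

**Assumption 2 (Concentrability and overlap).** Under every Markov policy, the law of $(S_t,A_t)$ has density at most $C_\infty$ with respect to its behavior law. Also $\epsilon\le\pi_t^b\le1-\epsilon$.

Both are assumptions of Cao and Zhou, and one may take $\epsilon=1/C_\infty$. We write $\Gamma=C_\infty H^2$.

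We treat two targets together. To evaluate a known policy $\pi^e$, let $(Q,V,\tau)$ be its action values, values and contrasts, and put $\Psi_j(s,x)=\pi_j^e(s)x$. To optimize, let $(Q,V,\tau)$ be the optimal ones, and put $\Psi_j(s,x)=\max\{x,0\}$. For a candidate sequence $g=(g_1,\dots,g_T)$, define
$$
Y_t(g)=\sum_{j\ge t}\gamma^{j-t}R_j+\sum_{j>t}\gamma^{j-t}\{\Psi_j(S_j,g_j(S_j))-A_jg_j(S_j)\},
$$
$$
Q_t^g(s,a)=\mathbb E[Y_t(g)\mid S_t=s,A_t=a],\qquad D_t^g=g_t-Q_t^g(\cdot,1)+Q_t^g(\cdot,0).
$$
We call $D^g$ the *residual contrast*. Let $\xi_j=R_j+\gamma V_{j+1}(S_{j+1})-Q_j(S_j,A_j)$, with $V_{T+1}=0$. Since $V_j-Q_j(\cdot,a)=\Psi_j(\cdot,\tau_j)-a\tau_j$, telescoping gives
$$
Y_t(\tau)=Q_t(S_t,A_t)+\sum_{j\ge t}\gamma^{j-t}\xi_j.\tag{2}
$$
Hence $Q^\tau=Q$ and $D^\tau=0$.

### 3.2. Inverting the residual

Fix $\theta>0$, and let $[x]_\theta$ denote $x$ clipped to $[-\theta,\theta]$. We measure error by the Huber loss
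$$
\varphi(x)=\max_{|y|\le\theta}(2xy-y^2),\qquad \Phi(e)=\max_t\mathbb E\,\varphi(e_t(S_t)).
$$
It equals $x^2$ for $|x|\le\theta$ and $2\theta|x|-\theta^2$ otherwise. Different choices of $\theta$ will give $L_2$, $L_1$ and regret bounds.

**Proposition 1 (Inversion).** For bounded $g,g'$, put $e=g-g'$ and $D=D^g-D^{g'}$. There is a policy $\bar\pi$, equal to $\pi^e$ in the evaluation problem, such that
$$
Y_t(g)-Y_t(g')=\sum_{j>t}\gamma^{j-t}\{\bar\pi_j(S_j)-A_j\}e_j(S_j),\tag{3}
$$
$$
e_t(s)=D_t(s)+\sum_{j>t}\gamma^{j-t}\sum_{a}(2a-1)\,\mathbb E_{\bar\pi}\big[\{(\bar\pi_j-\pi_j^b)D_j\}(S_j)\mid S_t=s,A_t=a\big].\tag{4}
$$
Consequently,
$$
\Phi(e)\le4\Gamma\,\Phi(D),\qquad \Phi(D)\le4H^2\epsilon^{-1}\Phi(e).\tag{5}
$$

Letting $\theta\to\infty$ gives (5) for squared $L_2$ norms.

## 4. Estimation: Instrumented Difference-of-Q Learning

**Assumption 3 (Contrast class).** $\mathcal G$ is a finite class of sequences. For $g\in\mathcal G\cup\{\tau\}$, both $|g_t|$ and $|Y_t(g)|$ are at most $B$. We write $\zeta_{\mathcal G}=\min_{g\in\mathcal G}\|g-\tau\|$.

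For rewards in $[0,1]$ and contrasts bounded by $B_\tau$, one may take $B=H(1+B_\tau)$.

**Assumption 4 (Pseudo-outcome regressions).** $\mathcal F$ is a finite class of state functions bounded by $B$. For every $g\in\mathcal G$, $t$ and $a$, some $f\in\mathcal F$ satisfies $\|f-Q_t^g(\cdot,a)\|_1\le\zeta_{\mathcal F}$.

Cao and Zhou regress the same pseudo-outcome on $S_t$ for the fitted $g$. Assumption 4 asks for its regression on $(S_t,A_t)$ for every candidate. It is not a closure condition: $\mathcal F$ may be much larger than $\mathcal G$, and nothing is assumed about Bellman backups of members of $\mathcal F$.

The assumption need not restrict the behavior policy. For example, if mean rewards and transition kernels are linear in a feature vector, then so is $Q_t^g$, for every $g$ and every $\pi^b$. Infinite classes are handled by taking nets.

### 4.1. The estimator

We use three independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of $n\ge T$ trajectories each. The symbol $\mathbb P_n$ averages over the sample in use. Let $\partial\mathcal F=\mathcal F-\mathcal F$, and for a given $(t,a)$ write $I=\mathbb 1\{A_t=a\}$. Ties are broken measurably.

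**Step 1: Learn instruments on $\mathcal D_1$.** For each $t$, $a$ and $g,g'\in\mathcal G$, put $X=Y_t(g)-Y_t(g')$ and compute
$$
\hat u_a\in\arg\min_{u\in\partial\mathcal F}\ \max_{u',u''\in\partial\mathcal F}\big|\mathbb P_n\big[I\,[u'-u'']_\theta\,(X-u)\big]\big|.
$$
Set $\hat D_t^{g,g'}=g_t-g'_t-\hat u_1+\hat u_0$. The instrument is $h_t^{g,g'}=[\hat D_t^{g,g'}]_\theta$.

**Step 2: Estimate moments on $\mathcal D_2$.** Take $t$, $g$ and multipliers $h_i\in[-\theta,\theta]$. For each $a$, let $\hat f$ minimize $\mathbb P_n[I(Y_t(g)-f)^2]$ over $\mathcal F$, and choose
$$
\hat w\in\arg\min_{w\in[0,1/\epsilon]^n}\ \max_{u\in\partial\mathcal F}\mathbb P_n\Big[h(1-Iw)u-\frac{\theta}{B\epsilon}Iu^2\Big].\tag{6}
$$
Put $\hat\mu_a=\mathbb P_n[h\{\hat f+I\hat w(Y_t(g)-\hat f)\}]$. Then $\hat M_t(g,h)=\mathbb P_n[hg_t]-\hat\mu_1+\hat\mu_0$ estimates $\mathbb P_n[hD_t^g]$.

**Step 3: Select a sequence.** Let $\hat\tau$ minimize over $g\in\mathcal G$ the score
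$$
\mathrm{Sc}(g)=\max_{t,\ g'\in\mathcal G}\big\{2\hat M_t(g,h_t^{g,g'})-\mathbb P_n(h_t^{g,g'})^2\big\}.
$$

**Step 4: Refine one stage on $\mathcal D_3$ (evaluation only).** Fix $t$ and a target class $\mathcal G_t$ of functions bounded by $B$, with $|\mathcal G_t|\le|\mathcal G|$. Obtain $\hat\tau$ from Steps 1–3 with $\theta=2B$, and recompute $\hat D$ by Step 1 with $\theta=B/n$. Split $\mathcal D_3$ into $T$ blocks of size $n_0=\lfloor n/T\rfloor$, and let $\mathbb P_j$ average over block $j$.

For each $h=\operatorname{sign}(v-v')$ with $v,v'\in\mathcal G_t$, choose multipliers $\hat\lambda_j$ on the blocks $j\ge t$. They are bounded in absolute value by $\theta_j=2C_\infty\gamma^{j-t}$ and minimize
$$
\max_{g\in\mathcal G}\Big\{\Big|\mathbb P_t[h(\hat\tau_t-g_t)]-\sum_{j\ge t}\mathbb P_j[\lambda_j\hat D_j^{\hat\tau,g}]\Big|-\frac1B\max_{j\le T}\mathbb P_j(\hat\tau_j-g_j)^2\Big\}.\tag{7}
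$$
Apply Step 2 on block $j$ with $\theta=\theta_j$, and set
$$
\hat\psi(h)=\mathbb P_t[h\hat\tau_t]-\sum_{j\ge t}\hat M_j(\hat\tau,\hat\lambda_j),\qquad
\tilde\tau_t\in\arg\min_{v\in\mathcal G_t}\max_h|\hat\psi(h)-\mathbb P_t[hv]|.
$$
The multipliers stand in for the density ratios implicit in (4). They need not converge to those ratios.

### 4.2. Estimation analysis

For $\delta\in(0,1)$, let $d_{\mathcal G}=\log(2T|\mathcal G|/\delta)$ and $d_{\mathcal F}=\log(2T|\mathcal G||\mathcal F|/\delta)$. Define
$$
r^2=\Gamma\Big(\frac{B^2d_{\mathcal G}}{\epsilon^2n}+\frac{H^2\zeta_{\mathcal G}^2}{\epsilon}\Big),\qquad
\Delta=\Gamma\Big(\frac{\Gamma H^2B\,d_{\mathcal F}}{\epsilon^2n}+\frac{\zeta_{\mathcal F}}{\epsilon}\Big).
$$

**Theorem 1 (Joint estimation without a behavior model).** Suppose Assumptions 1–4 hold, and let $\theta\in(0,2B]$. For either target, with probability at least $1-\delta$,
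$$
\Phi(\hat\tau-\tau)\lesssim r^2+\theta\Delta.
$$
In particular, $\theta=2B$ gives $\|\hat\tau-\tau\|^2\lesssim r^2+B\Delta$, and $\theta=\min\{r,2B\}$ gives $\max_t\|\hat\tau_t-\tau_t\|_1\lesssim r+\Delta$.

The refinement also moves the later contrasts out of the leading term.

**Theorem 2 (Policy evaluation with a second-order remainder).** Suppose Assumptions 1–4 hold for the evaluation target. Let
$$
r_t=\frac{C_\infty HB}{\epsilon}\sqrt{\frac{T\log(2T|\mathcal G_t|/\delta)}{n}}.
$$
With probability at least $1-\delta$,
$$
\|\tilde\tau_t-\tau_t\|_1\le3\min_{v\in\mathcal G_t}\|v-\tau_t\|_1+c\Big(r_t+T\Delta+\frac{\Gamma H^2\zeta_{\mathcal G}}{\epsilon}\Big).
$$

With well-specified classes and $B$ polynomial in $T$, this is (1). If $\|v-\tau_t\|_2\le\Lambda\|v-\tau_t\|_1$ for all $v\in\mathcal G_t$, the same bound holds in $L_2$ with an extra factor $\Lambda$. Such a $\Lambda$ exists whenever $\mathcal G_t$ and $\tau_t$ lie in a fixed finite-dimensional space of bounded functions.

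For comparison, fix $T$ and $|\mathcal G_t|$, and let $\log|\mathcal G|$ and $\log|\mathcal F|$ be of order $\sqrt n$. Unless future errors cancel across actions, the bounds for both variants of the dynamic R-learner are of order $n^{-1/4}$, even with a known behavior policy. Theorem 2 gives $n^{-1/2}$ with an unknown one.

### 4.3. Black-box nuisances and linear contrasts

The improvement in horizon dependence does not rely on Assumption 4. Let $m_t=\mathbb E[Q_t(S_t,A_t)\mid S_t]$. Given estimates $\hat\pi^b_t\in[\epsilon,1-\epsilon]$ and $|\hat m_t|\le B$, define the R-learner residual and the product error
$$
\mathcal R_t(g)=Y_t(g)-\hat m_t-(A_t-\hat\pi^b_t)g_t,
$$
$$
\rho=\max_t\big\{B\|(\hat\pi^b_t-\pi_t^b)^2\|_2+\|(\hat\pi^b_t-\pi_t^b)(\hat m_t-m_t)\|_2\big\}.
$$

**Theorem 3 (Instruments of fixed relative accuracy suffice).** Suppose Assumptions 1–3 hold. Let $\hat\pi^b$, $\hat m$ and $\hat D$ be computed from $\mathcal D_1$ by any method, and suppose that for all $g,g'\in\mathcal G$,
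$$
\|\hat D^{g,g'}-D^g+D^{g'}\|^2\le\frac{\|g-g'\|^2}{1200\,\Gamma}+\eta.
$$
Run Step 3 on $\mathcal D_2$ with $\theta=2B$ and
$$
\hat M_t(g,h)=-\mathbb P_n\Big[h\,\frac{A_t-\hat\pi^b_t}{\hat\pi^b_t(1-\hat\pi^b_t)}\,\mathcal R_t(g)\Big].
$$
Then, for either target, with probability at least $1-\delta$ given $\mathcal D_1$,
$$
\|\hat\tau-\tau\|^2\lesssim r^2+\Gamma\eta+\Gamma^2H^2\epsilon^{-5}\rho^2.
$$

For linear evaluation, sufficiently accurate instruments are always available in large samples. Suppose $\tau_t=\chi_t^\top\beta_0$, with bounded features of fixed dimension. Let $G_t=\mathbb E[\chi_t\chi_t^\top]$, and assume $\sum_tG_t$ is nonsingular. Separate coefficients for each stage are a special case. Define
$$
Z_t(s)=\chi_t(s)-\sum_a(2a-1)\,\mathbb E\Big[\sum_{j>t}\gamma^{j-t}(\pi_j^e-A_j)\chi_j\ \Big|\ S_t=s,A_t=a\Big].
$$
Estimate these conditional means by a universally consistent local-averaging rule (Stone 1977). Cross-fit $\hat Z,\hat\pi^b,\hat m$ over a fixed number of balanced folds, and let $\hat\beta$ solve the linear system
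$$
\sum_t\mathbb P_n\big[\hat Z_t(A_t-\hat\pi^b_t)\mathcal R_t(\chi^\top\beta)\big]=0.
$$
Instruments of this form are classical in g-estimation (Robins 1994, 2004), and nonparametric estimation of instruments goes back at least to Newey (1990). Our contribution here is the following bound.

**Theorem 4 (Linear contrasts).** Fix a process with bounded rewards that satisfies Assumptions 1–2 and the linear model. Suppose $\rho=o_p(n^{-1/2})$, $\|\hat m-m\|=o_p(1)$, and $\mathbb E[\xi_j^2\mid S_j,A_j]\le\sigma^2$ for all $j$. Then $\sqrt n(\hat\beta-\beta_0)\Rightarrow N(0,\Sigma)$, and the asymptotic mean squared error at stage $t$ satisfies
$$
\operatorname{tr}(G_t\Sigma)\le8\,C_\infty H^2\sigma^2\operatorname{rank}(G_t).
$$

Cao and Zhou center $\hat m_t$ at the conditional mean of the fitted pseudo-outcome. For a root-$n$ consistent linear fit, that mean is uniformly within $O_p(n^{-1/2})$ of $m_t$, so the two product conditions agree.

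**Proposition 2 (Backward unrolling can be exponentially worse).** There is a two-state process with $C_\infty=100$, $\sigma=1$ and one coefficient per stage on which the following holds. The fully unrolled R-learner, run backward on one sample with the true behavior policy and exact conditional means, has asymptotic mean squared error at least $11(3\gamma/2)^{2(T-1)}$ at stage 1.

On this process Theorem 4 gives $800H^2$. For $\gamma=0.9$, that bound stays finite as $T\to\infty$, while the error of backward unrolling grows exponentially.

## 5. Policy optimization

We estimate the optimal contrast directly and act greedily: $\hat\pi_t=\mathbb 1\{\hat\tau_t>0\}$.

**Assumption 5 (Margin).** For some $\alpha\ge0$ and $\delta_0>0$, the optimal contrast satisfies $P(0<|\tau_t(S_t)|\le x)\le(x/\delta_0)^\alpha$ for all $t$ and $x>0$.

**Theorem 5 (Policy optimization bound).** Suppose Assumptions 1–5 hold for the optimal target, and use $\theta=(\delta_0^\alpha r^2)^{1/(2+\alpha)}$, assumed to be at most $2B$. With probability at least $1-\delta$,
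$$
\mathbb E[V_1(S_1)-V_1^{\hat\pi}(S_1)]\lesssim C_\infty H\Big\{\delta_0^{-\frac{\alpha}{2+\alpha}}\,r^{\frac{2+2\alpha}{2+\alpha}}+\Delta\Big\}.
$$
Under Assumption 5 and the conditions of Theorem 3, the estimator of that theorem satisfies the same bound, with $\Delta=0$ and $r^2$ replaced by its squared-error bound.

The exponent of $r$ is the one in Theorem 2 of Cao and Zhou. Here the constants are polynomial, and no suboptimal policy needs a well-specified contrast. In the first statement, no behavior model is used and the nuisance class costs only $\log|\mathcal F|/n$.

## 6. Lower bounds

The rates cannot be improved even with one stage.

**Proposition 3.** Let $T=B=1$, $\epsilon=1/4$, $4\le d_1\le d_2\le n$ and $\zeta\in[0,1]$. Put $q=\max\{d_2/n,\zeta\}$. For each statement below, there are classes with $\log|\mathcal G|\le d_1$ and $\log|\mathcal F|\le d_2$ for which every procedure incurs the stated loss, with probability at least $1/7$, on some instance with $\zeta_{\mathcal G}=0$ and $\zeta_{\mathcal F}\le\zeta$.

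1. The $L_1$ error is $\gtrsim\sqrt{d_1/n}+q$.
2. The $L_2$ error is $\gtrsim\sqrt q$.
3. The regret is $\gtrsim(d_1/n)^{(1+\alpha)/(2+\alpha)}+q$, on an instance satisfying Assumption 5 with $\delta_0=1/8$.

The second statement explains why Theorem 2 is stated in $L_1$.

**Conclusions and limitations.** Learned instruments allow a contrast to be estimated at the rate of its own class, with polynomial dependence on the horizon. The finite-sample results require learnable auxiliary regressions, a condition not contained in Cao and Zhou's theorem. Theorem 4 avoids that condition but is asymptotic. The general estimator enumerates its classes, so we make no computational claim for it. We have not optimized the powers of $T$, $H$, $C_\infty$ and $1/\epsilon$.

# Supplementary Materials

EC.1 collects preliminaries. EC.2 proves the inversion identity, EC.3 the estimation results, EC.4 the regret bound, and EC.5 the lower bounds.

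## EC.1. Preliminaries

**Results used from other works.** Let $W_1,\dots,W_n$ be independent with $|W_i|\le b$, and let $\bar{\mathbb E}$ average their expectations. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$
|\mathbb P_nW-\bar{\mathbb E}W|\le\sqrt{2x\,\bar{\mathbb E}W^2/n}+2bx/n.\tag{8}
$$
For nonnegative variables this implies
$$
\tfrac12\bar{\mathbb E}W-3bx/n\le\mathbb P_nW\le\tfrac32\bar{\mathbb E}W+3bx/n.\tag{9}
$$
For fixed coefficients $v_i$, Hoeffding's inequality gives $|\mathbb P_n[v(W-\mathbb EW)]|\le b\sqrt{2x\,\mathbb P_nv^2/n}$ with the same probability.

Stone (1977) provides local-averaging regression estimates that are $L_2$-consistent for every distribution with Euclidean covariates and bounded response.

We intersect finitely many events below. Replacing $\delta$ by a fixed fraction of $\delta$ changes only absolute constants.

**The Huber loss.** The function $\varphi$ is even and convex, with $\varphi(0)=0$. Its variational definition gives $\varphi(kx)\le k^2\varphi(x)$ for $k\ge1$. Hence, for $k\ge1$, weights $k_j\ge0$ with sum at most $k$, and $|y|\le\theta$,
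$$
\varphi\Big(\sum_jk_jx_j\Big)\le k\sum_jk_j\varphi(x_j),\qquad 2|xy|\le y^2/k+k\,\varphi(x).\tag{10}
$$
The explicit formula also gives
$$
[x]_\theta^2\le x[x]_\theta\le\varphi(x)\le2x[x]_\theta,\qquad 2\theta|x|-\theta^2\le\varphi(x)\le\min\{x^2,2\theta|x|\}.\tag{11}
$$

## EC.2. Proof of Proposition 1

For optimization, let $\bar\pi_j=\{\max(g_j,0)-\max(g'_j,0)\}/e_j\in[0,1]$, with value 0 where $e_j=0$. For both targets, $\Psi_j(\cdot,g_j)-\Psi_j(\cdot,g'_j)=\bar\pi_je_j$. This proves (3).

Give the process the artificial rewards $(a-\bar\pi_j(s))e_j(s)$, and mark the resulting values with a tilde. Under $\bar\pi$ all state values vanish, so the contrast of $\tilde Q_t^{\bar\pi}$ is $e_t$. By (3), the contrast of $\tilde Q_t^{\pi^b}$ is $D_t$. As in the performance-difference lemma (Kakade and Langford 2002),
$$
\tilde Q_j^{\bar\pi}-\tilde Q_j^{\pi^b}=\gamma\,\mathbb E[\tilde V_{j+1}^{\bar\pi}-\tilde V_{j+1}^{\pi^b}\mid S_j,A_j],
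$$
$$
\tilde V_j^{\bar\pi}-\tilde V_j^{\pi^b}=(\bar\pi_j-\pi_j^b)D_j+\mathbb E_{a\sim\bar\pi_j}[\tilde Q_j^{\bar\pi}-\tilde Q_j^{\pi^b}].
$$
Iterating these identities and differencing over the action at stage $t$ proves (4).

The discount weights in (4) sum to at most $2H$, counting both actions. Apply (10) and Jensen's inequality, and integrate over $S_t$. Each term is then an expectation under the policy that follows $\pi^b$ before $t$, takes $a$ at $t$, and follows $\bar\pi$ afterward. Assumption 2 bounds it by $C_\infty\Phi(D)$. This gives the first inequality in (5).

For the second, use (3) to write $D_t$ as $e_t$ plus conditional expectations under $\pi^b$, with the same weights. Conditioning on $A_t=a$ costs at most $1/\epsilon$. ∎

## EC.3. Proofs for Estimation

Throughout, $g^*\in\mathcal G$ attains $\zeta_{\mathcal G}$, and $\kappa=1/(1200\Gamma)$.

### EC.3.1. Instruments, moments and selection

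**Lemma 1 (Instruments).** With probability at least $1-\delta$, for all $t,g,g'$ and $X=Y_t(g)-Y_t(g')$,
$$
\mathbb E\,\varphi(\hat D_t^{g,g'}-D_t^g+D_t^{g'})\lesssim\frac\theta\epsilon\Big(\|X\|_2\sqrt{\frac{d_{\mathcal F}}n}+\frac{Bd_{\mathcal F}}n+\zeta_{\mathcal F}\Big).
$$

*Proof.* Denote the quantity in parentheses by $N$. Fix $a$ and put $U=Q_t^g(\cdot,a)-Q_t^{g'}(\cdot,a)$. Some $u^*\in\partial\mathcal F$ has $\|u^*-U\|_1\le2\zeta_{\mathcal F}$. For each test $v=[u'-u'']_\theta$, the variable $W=Iv(X-u^*)$ satisfies
$$
|\mathbb EW|\le2\theta\zeta_{\mathcal F},\qquad |W|\le4\theta B,\qquad \mathbb EW^2\le\theta^2(\mathbb EX^2+8B\zeta_{\mathcal F}).
$$
There are at most $2T|\mathcal G|^2|\mathcal F|^4$ such variables. By (8) and a union bound, the Step 1 criterion at $u^*$ is $\lesssim\theta N$. The same is therefore true at $\hat u_a$.

Subtract the two empirical moments for the test $v=[\hat u_a-u^*]_\theta$. By (11), $\mathbb P_n[I\varphi(\hat u_a-u^*)]\lesssim\theta N$. Apply (9) uniformly over $u\in\partial\mathcal F$ to $I\varphi(u-u^*)\in[0,8\theta B]$. With overlap, this gives $\mathbb E\varphi(\hat u_a-u^*)\lesssim\theta N/\epsilon$.

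Finally, $\mathbb E\varphi(u^*-U)\le4\theta\zeta_{\mathcal F}$. Combine the two actions using (10). ∎

**Lemma 2 (Balanced moments).** Fix $t$ and $g\in\mathcal G$. Let $h_i\in[-\theta,\theta]$ depend only on the sample's stage-$t$ states and on independent data. For $x\ge1$, with probability at least $1-ce^{-x}$,
$$
|\hat M_t(g,h)-\mathbb P_n[hD_t^g]|\lesssim\frac B\epsilon\sqrt{\frac{x\,\mathbb P_nh^2}n}+\frac\theta\epsilon\Big(\frac{B(x+\log|\mathcal F|)}n+\zeta_{\mathcal F}\Big).
$$

*Proof.* Fix $a$. Write $Y=Y_t(g)$, $\mu=Q_t^g(\cdot,a)$, $p=P(A_t=a\mid S_t)$ and $x'=x+2\log|\mathcal F|$. Let $f^*$ approximate $\mu$ as in Assumption 4, and put $\hat u=\hat f-f^*$. Then
$$
\hat\mu_a-\mathbb P_n[h\mu]=\mathbb P_n[h(1-I\hat w)\hat u]+\mathbb P_n[h(1-I\hat w)(f^*-\mu)]+\mathbb P_n[hI\hat w(Y-\mu)].
$$

The weights depend on the sample only through its stage-$t$ states and actions. Conditional on these, Hoeffding's inequality bounds the third term by $(B/\epsilon)\sqrt{2x\mathbb P_nh^2/n}$.

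By (9), $\mathbb P_n|f^*-\mu|\lesssim\zeta_{\mathcal F}+Bx/n$. The second term is at most $\theta/\epsilon$ times this quantity in absolute value.

For the first term, condition on the states and evaluate (6) at $w=1/p$. Its summand $W$ satisfies
$$
\mathbb EW=-\frac{\theta pu^2}{B\epsilon},\qquad |W|\le\frac{6\theta B}\epsilon,\qquad \mathbb EW^2\le\frac{10\theta^2pu^2}{\epsilon^2}=\frac{10\theta B}{\epsilon}|\mathbb EW|.
$$
By (8) and a union bound over $u$, the minimum in (6) is at most $17\theta Bx'/(\epsilon n)$. Since $\partial\mathcal F$ is symmetric,
$$
|\mathbb P_n[h(1-I\hat w)\hat u]|\le\frac{17\theta Bx'}{\epsilon n}+\frac{\theta}{B\epsilon}\mathbb P_n[I\hat u^2].
$$
Least squares gives $\mathbb P_n[I\hat u^2]\le2\mathbb P_n[I(Y-\mu)\hat u]+4B\,\mathbb P_n|f^*-\mu|$. Hoeffding's inequality, uniformly over $\mathcal F$, then yields $\mathbb P_n[I\hat u^2]\lesssim B^2x'/n+B\zeta_{\mathcal F}$. Summing over the two actions completes the proof. ∎

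**Lemma 3 (Selection).** Suppose that for all $t,g,g'$ and $h=h_t^{g,g'}$,
$$
\Phi(\hat D^{g,g'}-D^g+D^{g'})\le\kappa\Phi(g-g')+\eta_0,\tag{12}
$$
$$
\big|2\hat M_t(g,h)-\mathbb P_nh^2-\mathbb E[2hD_t^g-h^2]\big|\le\tfrac14\mathbb Eh^2+\kappa\Phi(g-\tau)+\eta_0.\tag{13}
$$
Then $\Phi(\hat\tau-\tau)\lesssim\Gamma\eta_1$, where $\eta_1=\eta_0+H^2\zeta_{\mathcal G}^2/\epsilon$.

*Proof.* By (5), $\Phi(D^{g^*})\lesssim\eta_1$. By (10), $2hD_t^{g^*}-\frac34h^2\le\frac43\varphi(D_t^{g^*})$. Thus (13) gives $\mathrm{Sc}(g^*)\lesssim\eta_1$.

For any $g$ and $t$, write $\hat D=\hat D_t^{g,g^*}$, $h=[\hat D]_\theta$ and $u=D_t^g-\hat D$. Inequalities (10) and (11) give, pointwise,
$$
2hD_t^g-\tfrac54h^2\ \ge\ 2h\hat D-\tfrac32h^2-4\varphi(u)\ \ge\ \tfrac14\varphi(\hat D)-4\varphi(u)\ \ge\ \tfrac18\varphi(D_t^g)-\tfrac{17}4\varphi(u).
$$
By (10) and (12), $\mathbb E\varphi(u)\le4\kappa\Phi(g-\tau)+c\eta_1$. Use (13), maximize over $t$, and apply (5):
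$$
\mathrm{Sc}(g)\ge\Big(\frac1{32\Gamma}-18\kappa\Big)\Phi(g-\tau)-c\eta_1\ge\frac{\Phi(g-\tau)}{64\Gamma}-c\eta_1.
$$
The claim follows from $\mathrm{Sc}(\hat\tau)\le\mathrm{Sc}(g^*)$. ∎

### EC.3.2. Proof of Theorem 1

**Step 1: Verify (12).** Since $|X|\le2B$ and $\theta\le2B$, we have $\theta X^2\le2B\varphi(X)$. By (3) and (10), $\mathbb E\varphi(X)\le H^2\Phi(g-g')$. Therefore
$$
\theta\|X\|_2\le H\sqrt{2\theta B\,\Phi(g-g')}.
$$
Lemma 1 and the AM–GM inequality now give (12), with an additive term of order
$$
\theta\Big(\frac{H^2Bd_{\mathcal F}}{\kappa\epsilon^2n}+\frac{\zeta_{\mathcal F}}\epsilon\Big)\lesssim\frac{\theta\Delta}\Gamma.
$$

**Step 2: Verify (13).** Condition on $\mathcal D_1$. There are only $T|\mathcal G|^2$ instruments, so we may apply Lemma 2 to all of them with $x=cd_{\mathcal G}$. Also apply (9) to $h^2$, and (8) to $2hD_t^g-h^2$, whose magnitude is at most $8B|h|$. The left side of (13) is then
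$$
\lesssim\frac B\epsilon\|h\|_2\sqrt{\frac{d_{\mathcal G}}n}+\frac{B^2d_{\mathcal G}}{\epsilon n}+\frac{\theta\Delta}\Gamma.
$$
By AM–GM, both conditions hold with $\eta_0\lesssim B^2d_{\mathcal G}/(\epsilon^2n)+\theta\Delta/\Gamma$.

**Step 3: Conclude.** Lemma 3 gives the main bound. For $\theta=2B$, $\Phi(\hat\tau-\tau)=\|\hat\tau-\tau\|^2$. For the $L_1$ statement, (11) gives
$$
\|f\|_1\le\theta/2+\mathbb E\varphi(f)/(2\theta).\tag{14}
$$
Take $\theta=r$ if $r\le2B$. Otherwise the claim follows from boundedness. ∎

### EC.3.3. Proof of Theorem 2

Put $\Delta_1=T\Delta+\Gamma H^2\zeta_{\mathcal G}/\epsilon$. Condition on $\mathcal D_1,\mathcal D_2$, and work on the events of Theorem 1 with $\theta=2B$ and Lemma 1 with $\theta=B/n$. Since $\zeta_{\mathcal G}\le2B$,
$$
\|\hat\tau-g^*\|^2\lesssim B\Delta_1.\tag{15}
$$
For $g\in\mathcal G$, write $e=\hat\tau-g$, $D=D^{\hat\tau}-D^g$ and $\hat D=\hat D^{\hat\tau,g}$.

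**Step 1: Population multipliers exist.** Fix a test $h$, so $|h|\le1$. By Assumption 2, for $j>t$ the signed measure
$$
\mathbb E[h(S_t)P_{\pi^e}(S_j\in\cdot\mid S_t,A_t=a)]
$$
has a density bounded by $C_\infty$ with respect to the behavior law of $S_j$. Multiplying (4) by $h$ and integrating therefore gives functions $\lambda_j^*$ with $|\lambda_j^*|\le\theta_j$ and
$$
\mathbb E[he_t]=\sum_{j\ge t}\mathbb E[\lambda_j^*D_j].\tag{16}
$$
These functions do not depend on $g$, because $\bar\pi=\pi^e$.

**Step 2: The minimum in (7) is small.** Define
$$
N(e)=\epsilon^{-1}\big(H\|e\|\sqrt{d_{\mathcal F}/n_0}+Bd_{\mathcal F}/n_0+\zeta_{\mathcal F}\big).
$$
Lemma 1, (14) and $\|X\|_2\le H\|e\|$ give $\|\hat D_j-D_j\|_1\lesssim N(e)$. By (5), $\|D_j\|_2\le2H\epsilon^{-1/2}\|e\|$. Both $D_j$ and $\hat D_j$ are bounded by $6B$. Apply (8) and (9), with a union bound over $g,j,h$, to obtain
$$
|(\mathbb P_t-\mathbb E)[he_t]|+\theta_j^{-1}|(\mathbb P_j-\mathbb E)[\lambda_j^*D_j]|+\mathbb P_j|\hat D_j-D_j|\lesssim N(e),\tag{17}
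$$
$$
\tfrac12\|e\|^2-cB^2d_{\mathcal F}/n_0\le\max_j\mathbb P_je_j^2\le\tfrac32\|e\|^2+cB^2d_{\mathcal F}/n_0.\tag{18}
$$
We have $\sum_j\theta_j\le2C_\infty H$ and $n_0\ge n/(2T)$. By (16), (17) and AM–GM, the absolute value in (7) at $\lambda^*$ is at most
$$
cC_\infty HN(e)\le\frac{\|e\|^2}{2B}+c'T\Delta.\tag{19}
$$
With (18), this shows that the minimum in (7) is $\lesssim T\Delta$.

**Step 3: Bound the estimated moments.** Now take $g=g^*$ and decompose
$$
\begin{aligned}
\hat\psi(h)-\mathbb P_t[hg_t^*]={}&\Big\{\mathbb P_t[he_t]-\sum_j\mathbb P_j[\hat\lambda_j\hat D_j]\Big\}+\sum_j\mathbb P_j[\hat\lambda_j(\hat D_j-D_j-D_j^{g^*})]\\
&+\sum_j\big\{\mathbb P_j[\hat\lambda_jD_j^{\hat\tau}]-\hat M_j(\hat\tau,\hat\lambda_j)\big\}.
\end{aligned}
$$
The first term is $\lesssim\Delta_1$ in absolute value, by Step 2, (15) and (18).

For the second, (5) and (9) give $\mathbb P_j|D_j^{g^*}|\lesssim H\epsilon^{-1/2}\zeta_{\mathcal G}+Bd_{\mathcal F}/n_0$. Together with (15), (17) and (19), this bounds the term by $c\Delta_1$.

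For the third, note that $\hat\lambda_j$ depends on block $j$ only through its stage-$j$ states. Lemma 2 therefore applies, with $x=c\log(2T|\mathcal G_t|/\delta)$ and a union bound over $j$ and $h$. It bounds the term by $c(r_t+T\Delta)$.

**Step 4: Select within $\mathcal G_t$.** Hoeffding's inequality and $\|g_t^*-\tau_t\|_1\le\zeta_{\mathcal G}$ now give, for all tests $h$ and all $v\in\mathcal G_t$,
$$
|\hat\psi(h)-\mathbb P_t[hv]-\mathbb E[h(\tau_t-v)]|\le\eta_2,\qquad \eta_2=c(r_t+\Delta_1).
$$
Let $v^*$ minimize $\|v-\tau_t\|_1$. The selection criterion at $v^*$, and hence at $\tilde\tau_t$, is at most $\|v^*-\tau_t\|_1+\eta_2$. Taking $h=\operatorname{sign}(\tilde\tau_t-v^*)$ gives $\|\tilde\tau_t-v^*\|_1\le2\|v^*-\tau_t\|_1+2\eta_2$. The triangle inequality completes the proof. ∎

### EC.3.4. Proof of Theorem 3

Condition (12) holds because $\varphi(x)\le x^2$, with equality for $|x|\le2B$.

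To verify (13), put $u=\hat\pi^b_t-\pi_t^b$ and $k_a=\mathbb E[\mathcal R_t(g)\mid S_t,A_t=a]$. Since $k_1-k_0=-D_t^g$,
$$
\mathbb E\hat M_t(g,h)-\mathbb E[hD_t^g]=\mathbb E\Big[hu\Big(\frac{k_1}{\hat\pi^b_t}+\frac{k_0}{1-\hat\pi^b_t}\Big)\Big].
$$
Moreover, $k_a=(m_t-\hat m_t)+u\tau_t+v_a$, where
$$
v_a=(Q_t^g-Q_t)(\cdot,a)-(a-\hat\pi^b_t)(g_t-\tau_t).
$$
We have $|v_a|\le4B$ and, by (3), $\|v_a\|_2\le H\epsilon^{-1/2}\|g-\tau\|$. Therefore
$$
\|uv_a\|_2^2\le4B\|u^2\|_2\|v_a\|_2\le4\rho H\epsilon^{-1/2}\|g-\tau\|.
$$
By Cauchy–Schwarz and AM–GM, twice the absolute bias is at most
$$
\tfrac18\mathbb Eh^2+c\epsilon^{-2}\big(\rho^2+\rho H\epsilon^{-1/2}\|g-\tau\|\big)\le\tfrac18\mathbb Eh^2+\kappa\|g-\tau\|^2+\frac{c'H^2\rho^2}{\kappa\epsilon^5}.
$$
The summands of $2\hat M_t-\mathbb P_nh^2$ are bounded by $cB|h|/\epsilon$. By (8) and a union bound, their fluctuation is at most $\frac18\mathbb Eh^2+cB^2d_{\mathcal G}/(\epsilon^2n)$. Apply Lemma 3. ∎

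### EC.3.5. Proof of Theorem 4

Let $\omega_j=\pi_j^b(1-\pi_j^b)$ and $J=\sum_j\mathbb E[\omega_jZ_jZ_j^\top]$.

**Step 1: Bound the design by $J$.** A policy can choose either action at stage $j$ without changing the law of $S_j$. Assumption 2 thus bounds every state-density ratio at that stage by $C_\infty\min\{\pi_j^b,1-\pi_j^b\}\le2C_\infty\omega_j$.

For $e_j=\chi_j^\top v$, the residual difference in Proposition 1 is $D_j=Z_j^\top v$. Equation (4), Jensen's inequality and Cauchy–Schwarz give
$$
\|\chi_t^\top v\|_2\le2\sum_{j\ge t}\gamma^{j-t}\sqrt{2C_\infty\mathbb E[\omega_j(Z_j^\top v)^2]}\le\sqrt{8C_\infty H\,v^\top Jv}.
$$
Thus $G_t\preceq8C_\infty HJ$. In particular, $J$ is nonsingular.

**Step 2: Linearize.** All fitted nuisances are bounded and $L_2$-consistent. For $\hat Z$, this follows from Stone's theorem within each action and from overlap. The negative Jacobian of the estimating equation therefore converges in probability to $J$.

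By (2),
$$
\mathcal R_t(\tau)=\sum_{j\ge t}\gamma^{j-t}\xi_j+(m_t-\hat m_t)+(\hat\pi^b_t-\pi_t^b)\tau_t.
$$
Compare the estimating function at $\beta_0$ with
$$
\sum_jU_j\xi_j,\qquad U_j=\sum_{t\le j}\gamma^{j-t}Z_t(A_t-\pi_t^b).
$$
Conditional on each training sample, their difference has mean $O(\rho)$ and second moment $o_p(1)$. Chebyshev's inequality makes its fold average $o_p(n^{-1/2})$. The central limit theorem gives $\Sigma=J^{-1}\Omega J^{-1}$, where $\Omega=\operatorname{Var}(\sum_jU_j\xi_j)$.

**Step 3: Bound the variance.** The terms $U_j\xi_j$ are martingale differences, as are the summands of each $U_j$. Hence
$$
\Omega\preceq\sigma^2\sum_j\sum_{t\le j}\gamma^{2(j-t)}\mathbb E[\omega_tZ_tZ_t^\top]\preceq\sigma^2HJ.
$$
It follows that $\operatorname{tr}(G_t\Sigma)\le\sigma^2H\operatorname{tr}(J^{-1/2}G_tJ^{-1/2})$. By Step 1, each nonzero eigenvalue of the last matrix is at most $8C_\infty H$. ∎

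### EC.3.6. Proof of Proposition 2

The example follows the spirit of the divergence example of Tsitsiklis and Van Roy (1996). Let $S_1,A_1,\dots,A_T$ be independent Bernoulli$(0.1)$ variables, and set $S_{t+1}=A_t$. All rewards vanish except $R_T$, an independent random sign. Take $\pi^e\equiv1$, and use the feature $\chi(0)=1$, $\chi(1)=6$ with a separate coefficient at each stage.

Then $\tau=0$, $C_\infty=100$, $\mathbb E\chi=1.5$ and $\mathbb E\chi^2=4.5$. For $g_j=\chi\beta_j$, the action contrast of $Y_t(g)$ is the constant $0.9\cdot5\gamma\beta_{t+1}$. Its projection onto $\chi$ has coefficient $\frac32\gamma\beta_{t+1}$. The backward normal equations therefore give
$$
\sqrt n\,\hat\beta_t=\tfrac32\gamma\sqrt n\,\hat\beta_{t+1}+\gamma^{T-t}\frac{\sqrt n\,\mathbb P_n[(A_t-0.1)\chi(S_t)R_T]}{0.09\,\mathbb E\chi^2}+o_p(1),
$$
with $\hat\beta_{T+1}=0$. The noise terms are jointly asymptotically normal and uncorrelated. The term from stage $T$ alone contributes $(3\gamma/2)^{2(T-1)}/(0.09\,\mathbb E\chi^2)$ to the asymptotic variance of $\hat\beta_1$. Multiplying by $\mathbb E\chi^2$ proves the claim. ∎

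## EC.4. Proof for Policy Optimization

*Proof of Theorem 5.* Let $e=\hat\tau-\tau$, and let $E_t$ be the set of states where $\hat\pi_t$ is suboptimal. The performance-difference identity and Assumption 2 bound the regret by
$$
C_\infty H\max_t\mathbb E[|\tau_t|\mathbb 1_{E_t}].
$$
On $E_t$ we have $0<|\tau_t|\le|e_t|$. Hence, for every $x>0$,
$$
\mathbb E[|\tau_t|\mathbb 1_{E_t}]\le x(x/\delta_0)^\alpha+\mathbb E[|e_t|\mathbb 1\{|e_t|>x\}].
$$
For $x=\theta$, the last term is at most $\Phi(e)/\theta\lesssim r^2/\theta+\Delta$ by Theorem 1. Substituting the stated $\theta$ proves the first claim.

For the second claim, bound the last term by $\|e\|^2/x$, apply Theorem 3, and optimize over $x$. ∎

## EC.5. Proof of the Lower Bounds

*Proof of Proposition 3.* We use two families and choose whichever gives the larger loss. In both, all remaining probability is placed on one state where the action is uniform and $R=A$.

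**The contrast term.** This is the usual hypercube construction (Audibert and Tsybakov 2007). Put $K=\lfloor d_1\rfloor$ and $x=(K/n)^{1/(2+\alpha)}$. Take $K$ states of mass $x^\alpha/K$ each, with uniform actions. Action 0 gives zero reward. At state $k$, action 1 gives a reward in $\{-1,1\}$ with mean $\nu_kx/4$, where $\nu\in\{-1,1\}^K$.

The margin condition holds, and classes of sizes $2^K$ and $2^K+1$ realize the contrasts and regressions. Changing one sign gives sample Kullback–Leibler divergence at most $1/12$, so the total variation distance is below $1/2$. Under the uniform prior, each sign is therefore misjudged with probability at least $1/4$. It follows that at least $K/8$ signs are wrong with probability at least $1/7$.

Each wrong sign costs $\gtrsim x^{1+\alpha}/K$ in regret or in $L_1$ error. This gives the first term of statement 3. Taking $\alpha=0$ gives the first term of statement 1.

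**The nuisance term.** We hide a confounder among orthogonal candidates, as in Hu and Simchi-Levi (2026). Let $M=\lceil4e^{nq/8}\rceil$. With probability $q$, the state is uniform on $\{-1,1\}^M$. For $k\le M$ and $\nu\in\{-1,1\}$, give $A'=2A-1$ and $R\in\{-1,1\}$ the conditional probability mass function
$$
\tfrac14\{1+s_k(A'+\nu R)/4\}.
$$
The propensities lie in $[3/8,5/8]$, and $\mathbb E[R\mid s,A']=\nu(4s_k-A')/15$. On the cube the contrast is $-2\nu/15$. Thus $|\mathcal G|=2$ suffices, and the margin condition holds for every $\alpha$.

If $q=d_2/n$, let $\mathcal F$ contain all the regressions, so that $|\mathcal F|\le4M\le20e^{d_2/8}\le e^{d_2}$. If $q=\zeta$, take the two functions that vanish on the cube and equal 0 or 1 at the remaining state. Their $L_1$ approximation error is at most $q/3$.

Let $P_0$ be the sample law under which $(A',R)$ is uniform on the cube. For fixed $\nu$, the sample likelihood ratios satisfy $\mathbb E_0[L_kL_{k'}]=1$ for $k\ne k'$, and $\mathbb E_0L_k^2=(1+q/8)^n$. The uniform mixture over $k$ therefore has $\chi^2$-divergence at most $1/4$ from $P_0$, and total variation distance at most $1/4$.

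The mixtures for $\nu=1$ and $\nu=-1$ are thus within distance $1/2$, so every test of $\nu$ errs with probability at least $1/4$ on some instance. For any output, the losses under the two signs sum to at least $4q/15$ in $L_1$, $4\sqrt q/15$ in $L_2$, and $2q/15$ in regret. Choosing the sign with the smaller loss defines a test, so on some instance the loss is at least half of that sum with probability at least $1/4$. ∎
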